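# Instance-Optimal Approximate Fault Tolerance for Stream Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate fault tolerance lets a stream operator skip backups in exchange for a bounded error after failures. We determine how many backups it needs, for every additive state and every dataset, up to polylogarithmic factors and a factor of 3 in the error.

We present *sampled backup*, a randomized protocol that tunes itself while it runs. Under the maximum-difference divergence, it issues at most polylogarithmically more backups on any dataset than any correct protocol, including one designed for that dataset. Cost is measured over the worst arrival order and the worst placement of $k$ failures. Under the Manhattan and Euclidean divergences, the same holds with an additive term nearly linear in $k$.

As a consequence, the overhead of a fixed error bound on a counter or sketch grows as roughly $\sqrt k$. It grows as $2^k$ in AF-Stream and at least as $k$ in every deterministic protocol. We also obtain nearly tight bounds for $\ell_p$ heavy hitter detection for all $p\ge1$.

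## 1 Introduction

A stream operator holds its state in memory and sees each item once. A crash destroys whatever has not reached stable storage, and the writes that prevent this loss can dominate the cost of processing. AF-Stream [1, 2] introduced *approximate fault tolerance* as a remedy. It writes a backup only when the state has diverged from the last backup by more than a threshold. It halves the threshold after each failure, so the total error stays below a user's bound $\Theta$.

That work proves its error bound, but studies the backup overhead only by experiment and leaves automatic tuning open. The question behind the design therefore remains: *how few backups suffice for a given accuracy on a given workload, and can a system reach that number without being told the workload?*

We answer both parts for additive states, such as hash tables of counts, histograms and linear sketches. We cover the three vector divergences built into AF-Stream. There are four contributions.

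First, for the maximum-difference divergence, we characterize the optimal number of backups on every dataset, and give one protocol that attains it on all datasets (Theorem 1). The competing protocols may have the dataset built in, use unlimited memory and write backups of any size. Our protocol has three times their error. It issues $O(\log^6(2kN))$ times as many backups, where $N$ is the dimension of the state. This factor does not depend on the stream length.

Second, we prove a corresponding result for the Manhattan and Euclidean divergences (Theorem 2). It is independent of the dimension. It gives instance optimality whenever the optimal number of backups is at least the number of failures.

Third, we keep AF-Stream's guarantee that the error is bounded however many failures occur, and remove its exponential cost (Corollary 1).

Finally, we evaluate the characterization for sketches and heavy hitter detection (Theorem 3).

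The results are theoretical. We have not optimized the logarithmic factors, and we report no experiments.

## 2 Streaming Model

### 2.1 Operators and Failures

The state is a vector in $\mathbb R^N$, initially zero. We identify an item with the vector that it adds to the state. Items come from an arbitrary finite universe and may repeat. The *ideal state* $S$ is the sum of all items so far. Divergence is measured by a norm $\|\cdot\|$.

Time proceeds in ticks. In each tick, at most one item arrives, the worker may issue a *backup*, and then the worker may fail. A backup is an atomic write of arbitrary content to stable storage, so it covers both state and item backups. A failure comes without warning and erases volatile memory. A new worker reads stable storage and continues at the next tick. The source does not replay items. An *epoch* is the lifetime of one worker.

A *scenario* is a finite sequence of items, idle ticks and failures, fixed independently of the protocol's coins. Its *dataset* is the multiset of its items. When the scenario ends, again without warning, the worker returns its *actual state* $\widetilde S$.

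For $k\ge1$, a protocol is *$(\Theta,k)$-tolerant* if
$$\Pr[\|\widetilde S-S\|\le\Theta]\ge0.99$$
in every scenario with at most $k$ failures.

### 2.2 The Benchmark

The *cost* of a protocol on a dataset $M$ is the supremum of its expected number of backups over scenarios with dataset $M$ and at most $k$ failures. Let $\mathrm{OPT}(M,\Theta,k)$ be the infimum of this cost over all $(\Theta,k)$-tolerant protocols.

The competitor may thus be chosen for $M$, but it must be correct on every input. We allow it unlimited memory, a clock, the times of past failures, and a random string that survives failures. Our protocol uses none of these.

A scenario that uses only part of $M$ is a prefix of one that uses all of $M$. The cost on $M$ therefore bounds the expected number of backups in such scenarios too.

### 2.3 Motivation

Consider a counter that receives $m$ unit items, with $\Theta\ge k$. After $k$ early failures, threshold halving issues on the order of $\min\{m,2^km/\Theta\}$ backups. A better threshold schedule helps only up to a point.

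**Proposition 1.** *On this dataset, every deterministic $(\Theta,k)$-tolerant protocol has cost at least $km/(3\Theta)-k$.*

**Proof.** Let $g=\lfloor2\Theta/k\rfloor+1\le3\Theta/k$. Consider $\lfloor m/g\rfloor$ intervals of $g$ ticks, each of which will be either idle or full of items. If one of the two choices causes a backup in the current interval, make that choice. Otherwise leave the interval idle and end it with a failure.

Suppose the second case occurs $k$ times, and stop there. Filling those $k$ intervals changes $S$ by $kg>2\Theta$ without changing $\widetilde S$, which is impossible. So all but at most $k-1$ intervals contain a backup. ∎

For $m=6\Theta$ this gives $k$ backups, whereas sampled backup needs only $\mathrm{polylog}(k)$ by Theorem 3. Instance optimality thus requires randomization.

## 3 Sampled Backup Design

We rescale the items so that $\Theta=1$, except where $\Theta$ is written explicitly. Let $h=\lceil\log_2(2k)\rceil$. The notation $\widetilde O$ hides factors polylogarithmic in $k$, $N$ and $1/\delta$, where $\delta$ is the allowed error probability.

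### 3.1 State Backup

**Chunks.** A worker adds arriving items to an open *chunk*, and closes the chunk as soon as the norm of its sum exceeds $2/k$. The chunks of each epoch are numbered $1,2,\dots$

**Blocks.** When chunk $n$ closes, let $\ell\le h$ be the largest integer such that $2^\ell$ divides $n$. The last $2^\ell$ chunks form a new *block* of level $\ell$. It *absorbs* the earlier blocks that it contains. A block is *active* until it is absorbed.

As in a binary counter, the active blocks of an epoch partition its closed chunks, and at most $h$ of them have level below $h$. Blocks of the same level are disjoint.

**Sampling.** A new block with sum $v$ is *saved* with a probability $\rho$, using a fresh coin. Blocks of level $h$ have $\rho=1$, and §3.3 defines $\rho$ for the others. Stable storage holds the sum of $v/\rho$ over the saved active blocks of all epochs.

The worker issues a backup when the new block is saved or absorbs a saved active block. Hence
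$$\#\text{backups}\le2\cdot\#\text{saved blocks}.\tag{1}$$
The worker keeps $O(h)$ vectors in memory. A backup contains the stored sum, one tuning vector and one counter.

### 3.2 Recovery

A new worker loads the stored sum and tuning data. Its actual state is the loaded sum plus the exact sum of its own items.

Call a block *committed* if it is active when its epoch ends in a failure. The chunks, the blocks and the set of committed blocks depend only on the scenario. Each failure also loses an open chunk of norm at most $2/k$. If $I$ indicates that a block is saved, then
$$\|\widetilde S-S\|\le2+\|Z\|,\qquad Z=\sum_{\text{committed}}(I/\rho-1)\,v,\tag{2}$$
where $I/\rho=0$ when $\rho=0$.

### 3.3 Self-Tuning Sampling Rules

**Maximum difference.** Let $\Lambda=4\ln(10kN/\delta)$ and $A=\Lambda^{3/2}$. The tuning data are weights $w_j$, initially $1/N$, and a counter $c$, initially 0. Write $\|v\|_w^2=\sum_jw_jv_j^2$. The rule is
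$$\rho=\min\Big\{1,\;A\|v\|_\infty+\min\big\{kA^2\|v\|_w^2,\;A\sqrt{c+h}\,\|v\|_w\big\}\Big\}.\tag{3}$$

The values $w$ and $c$ stay fixed within an epoch. At a failure, every newly committed block that was saved with $\rho<1$ adds 1 to $c$ and multiplies each $w_j$ by $\exp((\Lambda v_j/\rho)^2)$. Each backup stores the values that would result from an immediate failure, so recovery needs no write.

The term $A\|v\|_\infty$ catches a small update that recurs just before many failures. The quadratic term gives each failure an equal share of the variance budget. The linear term is cheaper when failures outnumber backups. Where AF-Stream tightens its threshold on every coordinate, the weights tighten it on the coordinates that failures have damaged.

**Manhattan and Euclidean distances.** Partition the coordinates into *parts*, and let $\|v\|=\sum_j|v_j|$, where $|v_j|$ is the Euclidean length of part $j$. Singleton parts give the Manhattan distance, and a single part gives the Euclidean distance. For a nonnegative vector $\sigma$ indexed by parts, define
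$$H(v,\sigma)=\sum_j\psi(|v_j|,\sigma_j),\qquad\psi(y,s)=\min\{y,y^2/s\},\quad\psi(y,0)=y.$$
This is continuous and nonincreasing in $\sigma$. Also, $H(v,t\sigma)\le H(v,\sigma)/t$ for $0<t\le1$.

Let $\kappa=400kh$, and start with $\sigma=0$. The rule takes the least $\rho\in[0,1]$ such that
$$H(v,\rho\sigma)\le1/\kappa,\tag{4}$$
and takes $\rho=1$ if there is none. When a block of level below $h$ is the $c$-th such block ever saved, the same backup records the update
$$\sigma_j\leftarrow\sigma_j+\gamma_c\,\frac{\psi(|v_j|,\rho\sigma_j)}{H(v,\rho\sigma)},\qquad\gamma_c=\frac1{200(c+\kappa)\ln^2(c+\kappa)}.\tag{5}$$
A saved block has $\rho>0$, so $H(v,\rho\sigma)\ge1/\kappa$ by continuity. The vector $\sigma$ learns how to divide the error budget among the parts.

### 3.4 Error and Overhead Analysis

A *packing* of $M$ is a family of disjoint nonempty sub-multisets, called *groups*. We denote their sums by $v_1,\dots,v_r$. Two quantities describe the difficulty of $M$.

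- $D$ is the least number $D\ge1$ such that, for every integer $1\le n\le k$, every packing has at most $nD$ groups of norm greater than $2/n$.
- $F$ is the least number $F\ge1$ such that, for every packing and every probability vector $\pi$ on the coordinates,
$$\sum_i\min\big\{1,\;k\|v_i\|_\pi^2,\;\sqrt F\,\|v_i\|_\pi\big\}\le F.\tag{6}$$

Informally, $D$ is the cost of noticing repeated losses, and $F$ is the cost of controlling their variance.

**Theorem 1.** *Let the divergence be the maximum difference, and let $0<\delta\le0.01$. In every scenario with dataset $M$ and at most $k$ failures, sampled backup with rule (3) satisfies:*

*(a) With probability at least $1-\delta$, its error is at most $3\Theta$ at all times.*

*(b) It issues $O(\Lambda^5(D+F))$ backups in expectation.*

*Conversely,*

*(c) $D+F=O(\log 2k)\cdot(\mathrm{OPT}(M,\Theta,k)+1)$.*

*In particular, the expected number of backups is $O(\Lambda^6)\cdot(\mathrm{OPT}(M,\Theta,k)+1)$.*

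**Theorem 2.** *Let the divergence be the Manhattan or Euclidean distance. Consider any scenario with a dataset $M$ of $m\ge1$ items and at most $k$ failures. Sampled backup with rule (4) has error at most $3\Theta$ with probability at least $0.99$. Its expected number of backups is*
$$O(\log^5(m+k))\cdot(\mathrm{OPT}(M,\Theta,k)+k).$$

**Proof.** See Appendices A–C for both theorems.

**Remarks.** All constants are absolute. The protocol knows neither $M$ nor $m$, and it never computes $D$ or $F$. We do not claim the same ratios without the factor 3 in the error.

### 3.5 Unboundedly Many Failures

Suppose that $k$ is unknown, but each new worker is told how many failures have occurred. Threshold halving needs the same information.

**Corollary 1.** *Under the maximum-difference divergence, there is a protocol whose error is at most $\Theta$ at all times with probability at least $1-\delta$, however many failures occur. If $k$ failures occur, its expected number of backups is*
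$$\widetilde O\big(\mathrm{OPT}(M,\Theta',k+1)+1\big),\qquad\Theta'=\Theta/(5\log_2^2(2k+2)).$$

**Proof.** For $i\ge0$, let epochs $2^i,\dots,2^{i+1}-1$ share one copy of the protocol, with parameters
$$k_i=2^i,\qquad\Theta_i=\frac{\Theta}{5(i+1)^2},\qquad\delta_i=\frac{\delta}{2(i+1)^2}.$$
Return the sum of the copies' states. The error bound holds because $3\sum_i\Theta_i<\Theta$ and $\sum_i\delta_i<\delta$.

Only copies with $2^i\le k+1$ are started. Apply Theorem 1 to each, noting that OPT is nondecreasing in $M$, $k$ and $1/\Theta$. ∎

## 4 Case Study: Sketches and Heavy Hitter Detection

AF-Stream protects word counts and Count-Min Sketches [3] under the maximum-difference divergence. We now evaluate Theorem 1 for such operators. In a table of counts, each item adds 1 to one of $N$ keys. An error of $\epsilon\|S\|_p$ in every count is the usual requirement for $\ell_p$ heavy hitters.

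**Theorem 3.** *Fix $p\ge1$. Let $V\ge1$ and $0<\epsilon\le1$. With at most $k$ failures, sampled backup achieves error $\Theta$ with the following expected numbers of backups.*

*(i) For any additive state whose items satisfy $\sum_{v\in M}\|v\|_\infty\le V\Theta$:*
$$\widetilde O\big(\min\{\sqrt k\,V,\;V^2\}\big).$$

*(ii) For a table of counts with $\|S\|_p\le\Theta/\epsilon$:*
$$\widetilde O\Big(\frac{k^{p-1}}{\epsilon^p}+\min\Big\{\frac{\sqrt k}{\epsilon},\frac1{\epsilon^2}\Big\}\Big).$$

*Both bounds are tight up to logarithmic factors. If $\Theta\ge k$, and in (ii) also $N\ge(k/\epsilon)^p$, then some admissible dataset has $\mathrm{OPT}+1$ at least the expression inside $\widetilde O$ divided by $O(\log 2k)$.*

**Proof.** See Appendix D.

**Remarks.** By Corollary 1, the upper bounds also hold when $k$ is unknown. On a counter, the overhead is thus about $2^kV$ for threshold halving, $kV$ for the best deterministic protocol, and $\min\{\sqrt kV,V^2\}$ at the optimum.

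**Example.** Take $k$ keys, each of frequency $\sqrt k\,\Theta$. Then $V=k^{3/2}$, and the worst-case bound (i) is $\widetilde O(k^2)$. The estimates in Appendix D give $D\le V$ and $F\le\sqrt k\|S\|_2/\Theta=k^{3/2}$. The same protocol therefore issues only $\widetilde O(k^{3/2})$ backups on this dataset.

## 5 Related Work

**Approximate fault tolerance.** The notion, the divergences and the threshold rule that forms our chunks come from AF-Stream [1, 2]. Qiao et al. [4] bound the extra iterations caused by inexact recovery in machine learning. Online checkpointing [5] chooses which checkpoints to retain. To our knowledge, lower bounds on the number of backups in approximate fault tolerance have not been published.

**Distributed tracking.** Our $k$ epochs resemble $k$ sites that report to a coordinator, except that a failed worker can never be contacted again. Huang, Yi and Zhang [6] used unbiased estimates to reduce the cost of tracking counts from $k/\epsilon$ to $\sqrt k/\epsilon$, up to logarithms. Huang, Xiong, Zhu and Wei [7] obtained $\widetilde O(k^{p-1}/\epsilon^p)$ for heavy hitters with $p\ge2$. They sample with quadratic probabilities and discard local contributions below a $1/k$ share of the error. See [8] for recent work on distributed norm estimation.

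We borrow these devices, and the worst-case rates in Theorem 3 parallel theirs. Our new ingredients are the self-tuning rules and the lower bounds that match them on each dataset.

**Few state changes.** Jayaram, Woodruff and Zhou [9] study the worst-case number of memory writes of a streaming algorithm. With a failure after every item, backups are exactly such writes. Theorem 1 then gives an instance-optimal counterpart for linear queries, though without their space bounds. Lemma 3 builds on the idea of planting a repeated item, which their lower bounds also use.

**Instance optimality and online methods.** Instance optimality is due to Fagin, Lotem and Naor [10]. We use the order-oblivious form of Afshani, Barbay and Chan [11]. Online tracking [12, 13] gives competitive ratios for observers that never lose their memory.

Our tools include Horvitz–Thompson estimation [14], binary decomposition [15], exponential potentials from online load balancing [16], a standard self-normalized supermartingale, and Le Cam's testing method [17]. Letting earlier samples determine later sampling probabilities is familiar from online row sampling [18].

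## 6 Conclusions

For additive states, one self-tuning protocol nearly matches the best possible backup overhead on every dataset. The analysis covers a single operator whose inputs and failures are independent of the protocol's coins. It leaves open the best logarithmic factors, the additive term in Theorem 2, and the treatment of pipelines and non-additive states.

## Appendix A: Error Analysis

By (2), it suffices to show that $\|Z\|\le1$.

**Lemma 1.** *Under rule (3), the final total weight $W=\sum_jw_j$ satisfies $\mathbb EW\le5$. With probability at least $1-\delta$, we have $\|Z\|_\infty\le1$ at all times.*

**Proof.** Only committed blocks with $0<\rho<1$ affect $Z$ or $w$, since $\rho=0$ implies $v=0$. There are at most $h$ of them per failure. For such a block put $u=\Lambda v/\rho$. By (3), $\|u\|_\infty\le\Lambda^{-1/2}\le1/2$. Note also that $\Lambda\ge h$ and $\Lambda\ge1+\ln(kh)$.

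At one failure, the exponent applied to $w_j$ is at most $h/\Lambda\le1$. Since $e^x-1\le2x$ on $[0,1]$, each saved block raises the total weight by at most $2\Lambda^2\|v\|_w^2/\rho^2$, where $w$ is the weight vector of its epoch. There are two cases, determined before the block's coin is tossed.

- If $\rho\ge kA^2\|v\|_w^2$, the expected contribution is at most $2/(k\Lambda)$. Such blocks contribute at most 2 in total expectation.
- Otherwise $\rho\ge A\sqrt{c+h}\,\|v\|_w$, and the contribution is at most $2/(\Lambda(c+h))$. If this is the $t$-th block counted by $c$, then $t\le c+h$. Such blocks contribute at most $(2/\Lambda)\sum_{t\le kh}1/t\le2$.

The initial total weight is 1, so $\mathbb EW\le5$.

For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Therefore
$$\mathbb E\,e^{(I-\rho)x-Ix^2}\le e^{-\rho x}(1+\rho x)\le1.$$
Let $Q_j=\sum Iu_j^2$, summed over the blocks above. Taking $x=\pm u_j$ shows that $\exp(\pm\Lambda Z_j-Q_j)$ are supermartingales along these blocks. By the maximal inequality and a union bound, with probability at least $1-\delta/2$,
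$$\Lambda|Z_j|\le Q_j+\ln(4N/\delta)\quad\text{for all $j$ and all times.}$$
By Markov's inequality, $W\le10/\delta$ with probability at least $1-\delta/2$. Since $e^{Q_j}/N\le W$, this gives $Q_j\le\ln(10N/\delta)$. When both events hold, $|Z_j|\le1$. ∎

**Lemma 2.** *Under rule (4), $\mathbb E\|Z\|\le1/100$. Hence $\|Z\|\le1$ with probability at least $0.99$.*

**Proof.** Process all blocks in order of creation, adding a committed block's term to $Z$ before applying (5). Consider
$$\Phi=\sum_j\sqrt{|Z_j|^2+\sigma_j^2}\ \ge\ \|Z\|.$$
The updates (5) raise $\Phi$ by at most $\sum_c\gamma_c\le1/200$ in total.

Take a committed block with $0<\rho<1$. Its term $\xi=(I/\rho-1)v$ has conditional mean zero, with $\mathbb E|\xi_j|\le2|v_j|$ and $\mathbb E|\xi_j|^2\le|v_j|^2/\rho$. The function $z\mapsto\sqrt{|z|^2+s^2}$ is 1-Lipschitz, and for $s>0$ its Hessian has norm at most $1/s$. So the expected increase of $\Phi$ is at most
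$$\sum_j\min\Big\{2|v_j|,\frac{|v_j|^2}{2\rho\sigma_j}\Big\}\le2H(v,\rho\sigma)\le\frac2\kappa.$$
If $\rho=0$, the increase is at most $\|v\|=H(v,0)\le1/\kappa$. If $\rho=1$, the term is zero. Thus $\mathbb E\Phi\le1/200+2kh/\kappa=1/100$. ∎

## Appendix B: Lower Bounds

Let $B=\mathrm{OPT}(M,1,k)+1$. Fix a $(1,k)$-tolerant protocol $P$ with cost at most $B$ on $M$. We may assume that $P$ stops writing after a $(k+1)$-th failure. It then issues at most $B$ expected backups in every scenario whose dataset is contained in $M$.

Our scenarios consist of *windows* of $|M|$ ticks. A window carries some items in a fixed order, padded with idle ticks. A *marked* window ends with a failure. Given its random string, $P$ is deterministic. We repeatedly use one observation: if two possible contents of a marked window both cause no backup, they leave $P$ in the same configuration.

### B.1 Repeated Losses

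**Lemma 3.** *For every norm, $D\le41B$.*

**Proof.** Suppose a packing has $R+1$ groups of norm greater than $2/n$, where $1\le n\le k$. We show $R\le40nB$. We may assume $R\ge16n$, so that $q=8n/R\le1/2$.

Order the groups uniformly at random as $g_1,\dots,g_R,g$. Mark each of $R$ windows independently with probability $q$, and stop after the $n$-th mark if there is one. An unmarked window $t$ carries $g_t$ or nothing, according to a fair coin. In scenario 0, marked windows are empty. In scenario 1, every marked window carries a copy of the spare group $g$.

Let $E_t$ be the event that scenario 0 reaches window $t$ in a configuration from which at least one of the contents "empty" and "$g$" would cause a backup. Given the past, $g$ and $g_t$ have the same distribution. So $\Pr[E_t]$ does not change if we replace $g$ by $g_t$ in this definition.

Each of the contents "empty" and "$g_t$" occurs with conditional probability at least $1/4$. Scenario 0 uses only part of $M$, so $\sum_t\Pr[E_t]\le4B$. The mark of window $t$ is independent of $E_t$. Hence, except with probability $4qB$, no marked window satisfies $E_t$, and the two scenarios give the same output.

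By Chebyshev's inequality, $n$ marks occur with probability at least $1-8/49>0.83$. In that case the two ideal states differ by more than 2, so a common output is wrong for one of them. Thus $0.83-4qB\le0.02$, which gives $R\le40nB$. ∎

We will also use the following consequence of the definition of $D$. Every packing with at most $kD$ groups satisfies
$$\sum_i\min\{1,\|v_i\|\}\le D(2+3\ln k).\tag{7}$$
Indeed, for $2/k\le t\le1$, at most $\lceil2/t\rceil D\le3D/t$ groups have norm above $t$. For smaller $t$, at most $kD$ do. Integrating over $t\in[0,1]$ gives (7).

### B.2 Variance

The next lemma shows that an arbitrary protocol obeys the variance constraint of a sampling scheme.

**Lemma 4.** *Let the norm be $\|\cdot\|_\infty$. Take a packing with nonzero sums $v_i$, and numbers $q_i\in[0,1]$ with $\sum_iq_i\le k/100$. There are $\beta_i\ge0$ with $\sum_i\beta_i\le B$ such that, setting $\lambda_i=\beta_i+\|v_i\|_\infty$ and $G=\{i:\lambda_i\le10^{-5}\}$,*
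$$\sum_{i\in G}\frac{q_iv_{ij}^2}{\lambda_i}\le6400\quad\text{for every coordinate }j.$$

**Proof.** Define a random scenario as follows. Window $i$ is marked ($\mu_i=1$) with probability $q_i$. It carries group $i$ if a fair bit $b_i$ is 1, and is empty otherwise. All choices are independent. Call this law $\mathbb P_0$, and let $\beta_i$ be the probability of a backup in window $i$. Then $\sum_i\beta_i\le B$.

Suppose that for some $j$ the sum in the statement equals $T>6400$. For $i\in G$, set
$$\tau_i=\frac{v_{ij}}{10\lambda_i\sqrt T},\qquad\text{so that }|\tau_i|\le\tfrac12.$$
Define $\mathbb P_1$ like $\mathbb P_0$, except that a marked window $i\in G$ has $b_i=1$ with probability $(1+\tau_i)/2$.

(i) *The two laws look alike.* Call window $i$ *quiet* if, from the configuration at its start, neither value of $b_i$ would cause a backup. Under $\mathbb P_0$, it fails to be quiet with probability at most $2\beta_i$.

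The *transcript* lists the random string of $P$ and then, window by window, the mark and the bit. It omits the bits of marked quiet windows in $G$. By induction, each prefix of the transcript determines the next configuration, and so the transcript determines $\widetilde S$.

Given a prefix, the laws of the next entry differ only if $i\in G$ and the window is not quiet. Their Kullback–Leibler divergence is then $-\frac{q_i}2\ln(1-\tau_i^2)\le q_i\tau_i^2$. By the chain rule, the transcript laws satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2\sum_{i\in G}q_i\beta_i\tau_i^2\le0.02.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

(ii) *The protocol distinguishes them.* Let $Y=\sum_{i\in G}\mu_i(b_i-\frac12)v_{ij}$. The transcript determines $S_j-Y$, and hence also $\widehat Y=\widetilde S_j-(S_j-Y)$. More than $k$ failures occur with probability at most $0.01$. So under either law, $|\widehat Y-Y|\le1$ with probability at least $0.98$.

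The mean of $Y$ is 0 under $\mathbb P_0$ and $\sqrt T/20$ under $\mathbb P_1$. Under both laws, its variance is at most $\sum_Gq_iv_{ij}^2/4\le10^{-5}T/4$. So $Y$ is within $\sqrt T/80$ of its mean with probability at least $0.98$.

Since $1<\sqrt T/80$, comparing $\widehat Y$ with $\sqrt T/40$ identifies the law with probability at least $0.96$. This contradicts (i). ∎

**Lemma 5.** *For the norm $\|\cdot\|_\infty$, we have $F=O(B\log2k)$.*

**Proof.** Let $B'=B+D(2+3\ln k)$, which is $O(B\log2k)$ by Lemma 3. Fix a packing, a probability vector $\pi$ and a number $\gamma>0$. Put
$$y_i=\|v_i\|_\pi,\qquad x_i=\min\{1,ky_i^2,\gamma y_i\}.$$
We show that $\sum_ix_i\le C(B'+\gamma\sqrt{B'})$ for an absolute constant $C\ge1$. Then (6) holds with $4C^2B'$ in place of $F$, which proves the lemma.

First consider the groups of norm at most $2/k$. Fix a coordinate $j$ and a sign. Merge the groups whose $j$-th entry has that sign into groups whose $j$-th entry has magnitude in $(2,4]$, leaving a remainder of magnitude at most 2. By the definition of $D$ with $n=1$, there are at most $D$ merged groups. So the small groups satisfy $\sum_i|v_{ij}|\le12D$, and
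$$\sum_iky_i^2\le2\sum_j\pi_j\sum_i|v_{ij}|\le24D.$$

Now keep only the other groups, of which there are at most $kD$. Let $X=\sum_ix_i$, and assume $X>0$. Apply Lemma 4 with $q_i=\min\{1,kx_i/X\}/100$. By (7), $\sum_i\min\{1,\lambda_i\}\le B'$. In particular, at most $10^5B'$ groups lie outside $G$.

Averaging Lemma 4 over $j\sim\pi$ gives $\sum_Gq_iy_i^2/\lambda_i\le6400$. By Cauchy–Schwarz,
$$\sum_{i\in G}\sqrt{q_i}\,y_i\le80\sqrt{B'}.$$
Since $y_i\ge x_i/\gamma$ and $ky_i^2\ge x_i$, we have $\sqrt{q_i}\,y_i\ge x_i/(10(\gamma+\sqrt X))$. Therefore
$$X\le10^5B'+800\sqrt{B'}\,(\gamma+\sqrt X),$$
which implies $X=O(B'+\gamma\sqrt{B'})$. ∎

### B.3 Manhattan and Euclidean Distances

**Lemma 6.** *Let $\|v\|=\sum_j|v_j|$ as in §3.3. For every packing, there is $\sigma\ge0$ with*
$$\|\sigma\|_1=O(1)\qquad\text{and}\qquad\sum_i\min\{1,kH(v_i,\sigma)\}=O(B+k).$$

**Proof.** We first boost $P$. Run a constant number of independent copies, and return an output that lies within distance 2 of a majority of the outputs, if there is one. The boosted protocol has cost at most $B_0=O(B)$. Its error exceeds 3 with probability at most $10^{-4}$.

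For nonnegative vectors indexed by parts, define
$$(\sigma\oplus a)_j=\sqrt{\sigma_j^2+a_j^2},\qquad\Delta(a\mid\sigma)=\|\sigma\oplus a\|_1-\|\sigma\|_1.$$
Part $j$ contributes $a_j^2/(\sqrt{\sigma_j^2+a_j^2}+\sigma_j)$ to $\Delta$, read as 0 if $a_j=0$. This contribution is nonincreasing in $\sigma_j$ and is at least $\psi(a_j,\sigma_j)/3$. Halving $a_j$ divides it by at most 4. For a set $J$ of groups, let $a(J)_j=(\sum_{i\in J}|v_{ij}|^2)^{1/2}$.

Set $K=10^4$, $R=\lceil10^4B_0\rceil+k$ and $X=2(K+1)R+2kK$. Since $X=O(B+k)$, it suffices to refute the assumption
$$\sum_i\min\{1,k\Delta(a(\{i\})\mid\sigma)\}\ge X\quad\text{whenever }\|\sigma\|_1\le K.\tag{8}$$

(i) *Construction.* Mark each of $R$ windows independently with probability $k/R$, and stop after the $k$-th mark if there is one. Assign each group independently to a uniformly random window. Start with $\sigma^1=0$.

In window $t$, list the assigned groups by index. Let $J_t$ be the shortest prefix with $\Delta(a(J_t)\mid\sigma^t)\ge K/k$, and call the window *full* if this prefix exists. For a full window, obtain $a^t$ from $a(J_t)$ by shrinking the last group's contribution until $\Delta(a^t\mid\sigma^t)=K/k$. For any other window, let $J_t$ be the whole list and $a^t=a(J_t)$.

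Put $\sigma^{t+1}=\sigma^t\oplus a^t$ if $t$ is marked, and $\sigma^{t+1}=\sigma^t$ otherwise. Every window that is reached has $\|\sigma^t\|_1\le K-K/k$.

Finally, draw two independent uniform subsets of $J_t$. A fair *selector bit* decides which of them the window carries. Let $u^t$ be the difference of their sums. This scenario uses part of $M$ and has at most $k$ failures.

(ii) *A reached window is full with probability at least $1/2$.* Condition on the marks and on the sets $J_s$ of marked windows $s<t$. Let $U$ be the union of these sets. The conditioning fixes the windows of the groups in $U$, and only forbids some earlier windows for each other group. So each group outside $U$ is assigned to $t$ independently, with probability at least $1/R$. Let $J$ be the set assigned to $t$.

The function $f(J)=\min\{K+1,\,k\Delta(a(J)\mid\sigma^t)\}$ is monotone and submodular, by concavity of the square root, and $f(\emptyset)=0$. Hence $\sum_{i\in J}(f(J)-f(J\setminus i))\le K+1$. Taking expectations and using independence,
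$$\mathbb E\sum_{i\notin U\cup J}\big(f(J\cup i)-f(J)\big)\le(K+1)R.\tag{9}$$

Suppose the window is not full. Then $f(J)<K$, and $\sigma'=\sigma^t\oplus a(J)$ has $\|\sigma'\|_1\le K$. Each term of (9) is at least the corresponding term of (8) for $\sigma'$.

It remains to bound the terms of (8) from $U\cup J$. The shrunk groups contribute at most $k$. The others satisfy $\sum_i|v_{ij}|^2\le(\sigma'_j)^2$, so they contribute at most $k\|\sigma'\|_1/2$. The sum in (9) is therefore at least $X-2kK=2(K+1)R$. Markov's inequality proves the claim.

(iii) *Much of the randomness is never written.* Both $u^t_j$ and any Rademacher sum of Euclidean vectors satisfy $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$, as one sees by expanding. Given $J_t$, we have $\mathbb E|u_j^t|^2=a(J_t)_j^2/2$. The Paley–Zygmund inequality then gives $|u_j^t|\ge a_j^t/2$ with probability at least $1/12$.

Put $z_j^t=\min\{|u_j^t|,a_j^t\}$ and $Y_t=\Delta(z^t\mid\sigma^t)\in[0,K/k]$. A full window has $\mathbb EY_t\ge K/(48k)$. By (ii), every reached window has $\mathbb E[Y_t\mid\text{marks}]\ge K/(96k)$. The expected number of marks is
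$$\mathbb E\min\{k,\mathrm{Bin}(R,k/R)\}\ge k-\sqrt k/2\ge k/2.$$

Call a window *quiet* if neither of its two subsets would cause a backup, and *hidden* if it is quiet and marked. In expectation, at most $2B_0$ reached windows are not quiet. A window's mark is independent of its being reached and quiet. So $Y=\sum_{t\text{ hidden}}Y_t$ satisfies
$$\mathbb EY\ge\frac K{192}-2B_0\cdot\frac kR\cdot\frac Kk\ge\frac K{200}.$$
Since $Y\le K$, we have $Y\ge K/400=25$ with probability at least $1/400$.

The $\oplus$-sum of the vectors $z^s$ over hidden $s<t$ is at most $\sigma^t$ in every part. Telescoping therefore gives
$$L:=\sum_j\Big(\sum_{t\text{ hidden}}|u_j^t|^2\Big)^{1/2}\ge Y.$$

(iv) *The error is large.* Changing the selector bit of a hidden window changes no later configuration. Condition on everything except these bits. They remain independent and fair, and the output is fixed. The ideal state is a fixed vector plus $\frac12\sum_{t\text{ hidden}}\varepsilon_tu^t$, with independent random signs $\varepsilon_t$.

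Let $T=\|\sum_t\varepsilon_tu^t\|$. Minkowski's inequality gives $\mathbb ET^2\le L^2$. The fourth-moment bound and Hölder's inequality give $\mathbb ET\ge L/\sqrt3$. By Paley–Zygmund, $T\ge L/4$ with probability at least $1/12$.

If $T>6$, then one of the sign vectors $\varepsilon$ and $-\varepsilon$ gives error greater than 3. So whenever $L\ge25$, the conditional probability of such an error is at least $1/24$. Its total probability is at least $1/9600>10^{-4}$, a contradiction. ∎

## Appendix C: Proofs of Theorems 1 and 2

The closed chunks of a scenario form a packing whose groups have norm above $2/k$. So there are at most $kD$ chunks, at most $kD$ blocks, and at most $D$ blocks of level $h$. The blocks of each level also form a packing. By (1), it suffices to bound the expected number of saved blocks, which equals $\mathbb E\sum\rho$.

**Proof of Theorem 1.** Part (a) follows from (2) and Lemma 1. Part (c) follows from Lemmas 3 and 5.

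For (b), note that $w$ and $c$ only increase. We may therefore bound every $\rho$ by using their final values in (3). For these values, let $\pi=w/W$, $a=A\sqrt W\ge1$ and $y=\|v\|_\pi$. Then
$$\rho\le A\min\{1,\|v\|_\infty\}+\max\Big\{a^2,\;a\sqrt{\tfrac{c+h}F}\Big\}\cdot\min\{1,ky^2,\sqrt Fy\}.$$
Inequality (6) holds for all probability vectors, including this random $\pi$. Apply (6) and (7) to each of the $h$ lower levels to get
$$\sum\rho\le D+h\Big(AD(2+3\ln k)+A^2WF+A\sqrt{WF(c+h)}\Big).$$

Let $x=\mathbb E\sum\rho$. We have $\mathbb Ec\le x$, and $\mathbb EW\le5$ by Lemma 1. Cauchy–Schwarz gives
$$x\le O(\Lambda^4(D+F))+\Lambda^{5/2}\sqrt{5F(x+h)}.$$
The last term is at most $(x+h)/2+5\Lambda^5F/2$. Hence $x=O(\Lambda^5(D+F))$. ∎

**Proof of Theorem 2.** The error bound follows from (2) and Lemma 2. By Lemma 3, there are $O(B)$ blocks of level $h$. We consider only the other blocks from now on.

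Apply Lemma 6 to each of the $h$ levels, and add the resulting vectors. Scale the sum down by a factor $O(h\ln^2(m+\kappa))$ to obtain a vector $\sigma^*$ with
$$\|\sigma^*\|_1\le\frac1{1600\ln^2(m+\kappa)}.$$
This vector depends only on the scenario. Since $\kappa=400kh$, the monotonicity and scaling of $H$ give
$$\sum_{\text{blocks}}\min\{1,2\kappa H(v,\sigma^*)\}=O\big(h^3\ln^2(m+\kappa)\,(B+k)\big).\tag{10}$$

Call a block with $\rho>0$ *explained* if $H(v,\rho\sigma^*)\ge H(v,\rho\sigma)/2$, where $\sigma$ is the current tuning vector. For an explained block,
$$H(v,\sigma^*)/\rho\ge H(v,\rho\sigma^*)\ge1/(2\kappa).$$
So (10) bounds the expected number of saved explained blocks.

Now take a saved block that is not explained. More than half of $H(v,\rho\sigma)$ comes from parts $j$ with $\psi(|v_j|,\rho\sigma_j^*)<\psi(|v_j|,\rho\sigma_j)$. Each such part has $\sigma_j<\sigma_j^*$ and $|v_j|<\rho\sigma_j^*\le\sigma_j^*$. Its increment in (5) is at most $\gamma_c\kappa|v_j|\le|v_j|$, so it stays below $2\sigma_j^*$.

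The block therefore raises $\sum_j\min\{\sigma_j,2\sigma_j^*\}$ by at least $\gamma_c/2$. This potential never decreases and never exceeds $2\|\sigma^*\|_1$. If $n\le m$ blocks are saved and $n'$ of them are explained, then
$$n-n'\le4\|\sigma^*\|_1/\gamma_n\le(n+\kappa)/2.$$
Thus $n\le2n'+\kappa$. Taking expectations and using (10) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Running the protocol with $\Theta/3$ changes $V$ and $1/\epsilon$ by a factor of 3. By Theorem 1, it therefore suffices to estimate $D$ and $F$ with $\Theta=1$. We use $\min\{1,ky^2\}\le\sqrt k\,y$ throughout.

**Upper bound (i).** Every packing has $\sum_i\|v_i\|_\pi\le\sum_i\|v_i\|_\infty\le V$. So $D\le V$, and the left side of (6) is at most $\sqrt{\min\{k,F\}}\,V$. Hence $F\le\min\{\sqrt kV,V^2\}$.

**Upper bound (ii).** Put $u=1/\epsilon$. The groups are nonnegative vectors whose sum is at most $S$ in every coordinate. Therefore $\sum_i\|v_i\|_\infty^p\le u^p$, which gives $D\le k^{p-1}u^p$. Also,
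$$\sum_i\|v_i\|_\pi\le\sum_j\sqrt{\pi_j}\,S_j\le\|S\|_2.\tag{11}$$
For $p\le2$ we have $\|S\|_2\le u$, so $F\le\min\{\sqrt ku,u^2\}$ as in (i).

For $p>2$, write $v_i=v_i'+v_i''$, where $v_i'$ keeps the coordinates with $S_j\le1$. Then $\sum_ik\|v_i'\|_\pi^2\le k$. Applying (11) to the remaining coordinates gives $\sum_i\|v_i''\|_\pi\le u^{p/2}$.

Doubling $\|v_i\|_\pi$ multiplies a term of (6) by at most 4. So the left side of (6) is at most $4k+4\sqrt F\,u^{p/2}$. It follows that $F\le8k+64u^p=O(k^{p-1}u^p)$.

**Lower bounds.** Since $\Theta\ge k$, a rescaled unit item has size at most $1/k$.

First take $\lfloor(uk/3)^p\rfloor$ keys, each with rescaled frequency in $(2/k,3/k]$. Then $\|S\|_p\le u$, and
$$D\ge\max\{1,\lfloor(uk/3)^p\rfloor/k\}=\Omega(k^{p-1}u^p).$$

Next let $X=\min\{\sqrt ku,u^2\}$. Since $F\ge1$, we may assume $X\ge8$. Use a single key and $r=\lfloor X/4\rfloor$ groups of a common size $y\in[2u/X,3u/X]$. Such a size exists because $u/X\ge1/k$.

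The total frequency is at most $u$. Moreover, $ky^2\ge1$ and $y^2\ge4/X\ge1/(2r)$. With $\pi$ concentrated on this key, (6) reads $r\min\{1,\sqrt Fy\}\le F$. This forces $F\ge r/2\ge X/16$.

Theorem 1(c), applied to the harder of the two datasets, gives the lower bound in (ii). The second dataset with $u=V$ gives the lower bound in (i). ∎
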